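# The Number of Local Maxima of the Sampled Profit in Joint Pricing and Inventory Control with Lost Sales

Claude

*Autonomous unpublished manuscript*

We study the sample average approximation of the joint pricing and inventory control problem with lost sales. After the inventory level is optimized out, the profit estimated from $n$ observations can be multimodal in price, even if the expected profit is concave. We determine how many local maxima it has. At a nondegenerate optimum, the number converges in distribution to an explicit law with a geometric tail, and all local maximizers lie within $O_P(1/n)$ of each other. This also holds when the demand curve is estimated from the same censored sales data. We then find the worst case over all demand distributions and strictly concave revenue functions. If the whole profit is sampled, the worst-case expected number is exactly Ramanujan's function $Q(n)\sim\sqrt{\pi n/2}$. If mean demand is known and only the inventory costs are sampled, it is of order $n^{3/4}$ in general and $\sqrt n$ for linear demand.

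*Key words:* joint pricing and inventory control, lost sales, sample average approximation, multimodality, level crossings

## 1. Introduction

When unmet demand is lost, the selling price is part of the underage cost, so the optimal service level changes with the price. A firm that works from data therefore moves from one order statistic to the next as it varies the price. Each move leaves a convex kink in its estimated profit. Chen, Chao and Shi (2021) identified the resulting multimodality as the main obstacle to learning in this model, and designed their algorithm DDC around it. Our references to their examples and remarks follow the working-paper version.

### 1.1. Model Overview, Example and Research Issues

Demand at price $p$ is $\lambda(p)+\epsilon$. The firm replaces the distribution of $\epsilon$ by the empirical distribution of $n$ observations, and chooses the best inventory level for each price. The result is a piecewise concave function of $p$, and its number of pieces is proportional to $n$. We ask for the number $N_n$ of its local maxima.

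Chen et al. (2021) exhibit two local maxima with five observations, and remark that the number increases with the sample size. Their proofs do not use this remark. We show that it fails at a nondegenerate optimum, and we determine how fast the number can grow otherwise.

**Example 1.** Take their instance: $\lambda(p)=2.944-0.52p$ on $[0,3.6]$, holding cost $1$, lost-sales penalty $1.1$, and $N(0,0.5^2)$ noise truncated to $[-1,5]$. After the small mean of the truncated noise is absorbed into $\lambda$, the parameter $\rho$ in (3) below is about $0.014$. By Theorem 1, the probability of a second local maximum tends to a positive limit of about $0.014$. The limiting probability of a third is below $10^{-28}$.

### 1.2. Main Results and Contributions

We consider three sampled profit functions, defined in §2.1. (Full-SAA) averages the whole profit. (Cost-SAA) uses the known mean demand and averages only the inventory costs. (Opt-SAA) is the function that DDC builds from censored sales.

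| Setting | Number of local maxima |
|---|---|
| Fixed nondegenerate instance, all three functions | Explicit limit law with mean $1/(1-\rho)$ (Theorem 1) |
| (Full-SAA), worst case | $\sup\mathbb E N_n=Q(n)$ for every $n$ (Theorem 2) |
| (Cost-SAA), worst case over linear demand | $\sup\mathbb E N_n\asymp\sqrt n$ (Theorem 3) |
| (Cost-SAA), worst case | $\sup\mathbb E N_n\asymp n^{3/4}$ (Theorem 3) |

The worst-case results are unchanged if the expected profit must be strictly concave. (Full-SAA) and (Cost-SAA) differ only by a linear term with mean zero, yet their worst cases have different exponents.

The analysis has to resolve three issues.

**(a) Crossing a curve that depends on the data.** Local maxima occur where the empirical distribution crosses a best-response curve computed from the same sample. We decouple the two by resampling each observation within a very short cell.

**(b) Arbitrary distributions.** Theorems 2 and 3 allow atoms, gaps and heavy tails. We reduce both to the probability that a random walk lies on a monotone staircase.

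**(c) Cancellation of sampling errors.** In (Cost-SAA), the error in the number of stockouts can cancel the error in the quantity of lost sales. This can happen afresh at up to about $\sqrt n$ scales of demand, which produces the exponent $3/4$.

### 1.3. Literature Review

**Data-driven pricing and inventory control.** Chen et al. (2021) build on the linear approximation of Besbes and Zeevi (2015) and on the backlogging model of Chen, Chao and Ahn (2019). Chen, Wang and Zhou (2024) later obtained regret $\tilde O(\sqrt T)$ for concave profit and $\tilde O(T^{3/5})$ for nonconcave profit by search and elimination methods. Qin, Simchi-Levi and Wang (2022) give sample complexity bounds for the offline problem. These works control the quality of decisions. We know of no earlier limit law or sublinear bound for $N_n$.

**Landscapes of empirical objectives.** Mei, Bai and Montanari (2018) show that smooth empirical risks inherit the nondegenerate critical points of the population risk. Reeds (1985) found a Poisson limit for the number of false maxima of the Cauchy likelihood. Wang, Díaz and Jiang (2026) show that benign geometry need not transfer to nonsmooth empirical risks, by proving lower bounds on spurious minima in robust phase retrieval. For our nonsmooth objective we obtain the full limit law and matching worst-case bounds.

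**Crossings of empirical distribution functions.** Dwass (1961) studied the crossings of an empirical distribution function with the true one, which number of order $\sqrt n$. Nair, Shepp and Klass (1986) obtained geometric limits for crossings with a fixed transversal curve. Theirs is the closest precedent for Theorem 1, and the use of local Poisson approximation and renewal is due to them. What Theorem 1 adds is the reduction from profit maximization and the treatment of a data-dependent curve, estimated parameters and censoring.

### 1.4. Organization and General Notation

We define the problem in §2 and turn it into a crossing problem in §3. The theorems and main arguments are in §4, and §5 discusses their scope. The Appendix contains the technical proofs.

We write $x^+=\max\{x,0\}$. The letters $K$ and $c$ denote positive constants that may change between lines. They may depend on the instance in the proof of Theorem 1, and are absolute elsewhere. We write "w.h.p." for "with probability tending to one".

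## 2. Sampled Profit Functions under Lost Sales

### 2.1. Problem Definition

Prices lie in $\mathcal P=[p^l,p^h]$, where $0\le p^l<p^h$. The unit holding and penalty costs are $h,b>0$. The errors $\epsilon_1,\dots,\epsilon_n$ are i.i.d. with distribution $F$, mean zero and sample mean $\bar\epsilon$. The revenue $R(p)=p\lambda(p)$ is strictly concave and continuously differentiable.

We describe the inventory decision by the safety stock $z$, and assume that bounds on it do not bind in the optimization. Given a revenue function $R_n$ and data $\eta_1,\dots,\eta_n$, the sampled profit is
$$
G_n(p)=R_n(p)-\min_{z\in\mathbb R}\frac1n\sum_{j=1}^n\Big[(b+p)(\eta_j-z)^++h(z-\eta_j)^+\Big].\tag{1}
$$
Let $N_n$ be its number of local maximizers on $\mathcal P$, endpoints included.

**(Full-SAA).** Here $\eta_j=\epsilon_j$ and $R_n(p)=R(p)+p\bar\epsilon$. This is the function in Example 1 of Chen et al. (2021).

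**(Cost-SAA).** Here $\eta_j=\epsilon_j$ and $R_n=R$. For linear $\lambda$, this is their bridging problem (Approx-SAA) with uncensored errors.

**(Opt-SAA).** Here $n$ is even. The firm charges $\hat p$ for $n/2$ periods and then $\hat p+\delta$ for $n/2$ periods. Inventory levels during these periods lie in $[y^l,y^h]$, where $y^l>0$ and $y^h$ is at least the largest possible demand.

Each half starts at a prescribed level, or at the leftover inventory if that is higher. After each stockout the level is multiplied by a fixed factor greater than one, and capped at $y^h$. The prices, prescribed levels and initial inventory are determined before these $n$ periods. The firm fits a line $\hat\alpha-\hat\beta p$ to its *sales* by least squares. The $\eta_j$ are the residuals, and $R_n(p)=p(\hat\alpha-\hat\beta p)$.

### 2.2. Expected Profit and Main Assumptions

Define the optimal stockout probability, the upper quantile function and the expected lost sales by
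$$
q(p)=\frac{h}{b+h+p},\qquad g(t)=F^{-1}(1-t),\qquad \ell(t)=\int_0^t\big(g(u)-g(t)\big)\,du .
$$
The expected profit $G$ is given by (1) with $R$ in place of $R_n$ and an expectation in place of the average. For continuous, piecewise smooth $g$, the envelope theorem and direct differentiation give
$$
G'(p)=R'(p)-\ell(q(p)),\qquad \ell'(t)=-t\,g'(t),\qquad q'(p)=-q(p)^2/h.\tag{2}
$$

The following assumptions are used only in Theorem 1.

**Assumption 1.**

(i) $F$ is supported on a compact interval, on which it has a positive Lipschitz density $f$.

(ii) $R''$ is negative and Lipschitz on $\mathcal P$.

(iii) $G'$ has exactly one zero $p^*$ in $\mathcal P$. It is interior, and $G''(p^*)<0$.

Put $z^*=g(q(p^*))$, $f^*=f(z^*)$ and
$$
\rho=\frac{h^2}{(b+h+p^*)^3\,f^*\,|R''(p^*)|}.\tag{3}
$$
By (2), $G''(p^*)=(1-\rho)R''(p^*)$. Thus $\rho\in(0,1)$ is the fraction of the curvature of revenue that inventory costs cancel.

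**Assumption 2 (for (Opt-SAA)).** The function $\lambda$ is continuously differentiable, $\hat p\to p^*$ in probability, and $n^{-1/3}\le|\delta|\to0$. In Assumption 1, in (3) and in the proof of Theorem 1, $R$ stands for the tangent revenue $p\,[\lambda(p^*)+\lambda'(p^*)(p-p^*)]$.

The tangent revenue has the same derivative at $p^*$ as the true revenue. DDC takes $|\delta|$ of order $(\log n/n)^{1/4}$, and Theorem 1(a) of Chen et al. (2021) gives $\hat p\to p^*$ in probability under their assumptions.

## 3. Local Maxima as Crossings

### 3.1. Active Indices

Suppose $R_n$ is strictly concave. Let $X_1\ge\dots\ge X_n$ be the ordered data, and put
$$
\Phi(z)=\sum_j(\eta_j-z)^+,\qquad S_m=\Phi(X_{m+1}),\quad 0\le m<n .
$$
As in the classical price-setting newsvendor (Petruzzi and Dada 1999), we use the best price for a given quantity $v$ of lost sales:
$$
\pi(v)=\arg\max_{p\in\mathcal P}\{R_n(p)-pv/n\},\qquad \psi(v)=n\,q(\pi(v)).
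$$
The function $\psi$ is continuous and nondecreasing, with values in $(0,n)$. Call $m$ *active* if $m\le\psi(S_m)<m+1$, and *strictly active* if both inequalities are strict.

**Lemma 1.** *Every local maximizer of $G_n$ equals $\pi(S_m)$ for an active $m$. Every strictly active $m$ gives a local maximizer $\pi(S_m)$, and these are distinct.*

*Proof.* If $m\le nq(p)<m+1$, then $z=X_{m+1}$ attains the minimum in (1). Fixing $z$ at this value gives a function $R_n(p)-pS_m/n+\text{const}$. It lies below $G_n$ everywhere and equals $G_n$ at such prices.

Let $p$ be a local maximizer of $G_n$, and take $m=\lfloor nq(p)\rfloor$. Then $p$ also locally maximizes this strictly concave function. Hence $p=\pi(S_m)$ and $m$ is active.

Conversely, if $m$ is strictly active, the two functions agree near $\pi(S_m)$. This price determines $m$, which gives distinctness. $\square$

### 3.2. An Integral Formula

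In this subsection $\psi$ is formed from the deterministic revenue $R$. Put $k(v)=\lfloor\psi(v)\rfloor$. Then $k(v)=m$ exactly when $C_m\le v<C_{m+1}$, where
$$
C_m=nR'\Big(\frac{hn}{m}-b-h\Big)\quad\text{if }\ q(p^h)<\frac mn\le q(p^l).\tag{4}
$$
For smaller $m$ we have $C_m=-\infty$, and for larger $m$ we have $C_m=+\infty$. An index $m$ is active for (Cost-SAA) if $k(S_m)=m$. It is active for (Full-SAA) if $k(S_m-n\bar\epsilon)=m$.

Write $\epsilon_j=g(U_j)$ with independent uniform $U_j$, so that $X_{m+1}=g(U_{(m+1)})$. Let $B_t=\#\{j<n:U_j<t\}$. We sum over the observation that has rank $m+1$ and condition on its uniform value $t$. This gives a formula of Kac–Rice type:
$$
\mathbb E N_n\le\mathbb E\,\#\{\text{active }m\}=n\int_0^1\mathbb P\{k(\Phi_t)=B_t\}\,dt,\tag{5}
$$
where
$$
\Phi_t=\begin{cases}\sum_{j<n}(g(U_j)-g(t))^+&\text{for (Cost-SAA)},\\[2pt]
-ng(t)+\sum_{j<n}(g(t)-g(U_j))^+&\text{for (Full-SAA)}.\end{cases}
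$$
The same integral with the event $B_t<\psi(\Phi_t)<B_t+1$ counts strictly active indices.

### 3.3. Flat Instances and Regularity Conditions

Call an instance *regular* if $\lambda$ is decreasing, demand is nonnegative, $G$ is strictly concave, and $F$ is supported on a compact interval with a density bounded above and away from zero.

Our lower bounds start from *flat* instances. In these, $p^l>0$ and $R'=\ell\circ q$. The function $g$ is Lipschitz, piecewise smooth, and strictly decreasing on $q(\mathcal P)$. Then $G$ is constant, and
$$
\psi(n\ell(t))=nt\qquad\text{for }t\in q(\mathcal P).\tag{6}
$$

**Lemma 2.** *Fix $n$ and a flat instance. For $e>0$, replace $g(u)$ by $g(u)-e(u-\frac12)$, and $R(p)$ by $R(p)-ep^2/h$ plus a large constant. The new instance is regular. For both (Full-SAA) and (Cost-SAA), $\liminf_{e\to0}\mathbb E N_n$ is at least the expected number of strictly active indices of the flat instance.*

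*Proof.* The function $\ell(t)$ increases by $et^2/2$, so $G''=e(q^3-2)/h<0$. The derivative of the new $g$ is bounded and at most $-e$, which gives the density bounds.

The constant does not affect $N_n$. Its only purpose is to make $\lambda=R/p$ decreasing and demand nonnegative. For each sample, a strictly active index stays strictly active when $e$ is small. Lemma 1 and Fatou's lemma finish the proof. $\square$

## 4. Main Results and Analysis

**Theorem 1 (Limit Law).** *Consider any of the three sampled profit functions under Assumption 1, together with Assumption 2 for (Opt-SAA). Let $r\in(0,1)$ solve $re^{-r}=\rho^{-1}e^{-1/\rho}$.*

*(a) $N_n$ converges in distribution to a random variable $N\ge1$ with*
$$
\mathbb P\{N\ge j+2\}=\frac{\rho(1-r)}{1-\rho}\,r^{\,j},\quad j=0,1,\dots,\qquad\text{so that}\qquad \mathbb E N=\frac1{1-\rho}.\tag{7}
$$

*(b) The set of local maximizers has diameter $O_P(n^{-1})$. The values of $G_n$ on this set differ by $O_P(n^{-2})$.*

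Ramanujan's function is
$$
Q(n)=\sum_{m=1}^n\binom nm\Big(\frac mn\Big)^m\Big(1-\frac mn\Big)^{n-m}=1+\frac{n-1}{n}+\frac{(n-1)(n-2)}{n^2}+\cdots .
$$
The second equality is a classical identity of Cauchy. One has $Q(n)=\sqrt{\pi n/2}-\frac13+O(n^{-1/2})$ (Knuth 1997, §1.2.11.3).

**Theorem 2 (Exact Worst Case).** *For (Full-SAA), every instance satisfies $\mathbb E N_n\le Q(n)$. For each $n$, the supremum of $\mathbb E N_n$ over regular instances equals $Q(n)$.*

We say that $R$ has *curvature ratio at most $\kappa$* if, for some $\mu_0>0$,
$$
\mu_0\le\frac{R'(p)-R'(p')}{p'-p}\le\kappa\mu_0\qquad\text{for all }p<p'.
$$
Linear demand has $\kappa=1$. The value $\kappa=\infty$ means no restriction.

**Theorem 3 (Worst Case with Known Mean Demand).** *There are absolute constants $c,K>0$ such that, for (Cost-SAA), every $n$ and every $\kappa\in[1,\infty]$,*
$$
c\min\Big\{n^{3/4},\sqrt{n(1+\log\kappa)}\Big\}\le\sup\mathbb E N_n\le K\min\Big\{n^{3/4},\sqrt{n(1+\log\kappa)}\Big\}.
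$$
*The supremum is over all instances with curvature ratio at most $\kappa$. The lower bound holds already for regular instances, with linear demand when $\kappa=1$.*

### 4.1. Key Ideas in Proving the Limit Law

Near $z^*$, as $z$ decreases, the number of observations above $z$ grows at rate about $nf^*$. The curve $\psi(\Phi(z))$ grows at rate about $\rho nf^*$. The two therefore meet only within a short window. Put $w=(\log n)^2$.

**Proposition 1.** *W.h.p. the values $X_{m+1}$ of all active indices lie within $w/n$ of each other. Uniformly over active $m$, we have $X_{m+1}\to z^*$ and $\pi(S_m)\to p^*$ in probability.*

The sample itself selects the position of the window. The next result shows that the sample nevertheless looks like a Poisson process there.

**Proposition 2.** *On an enlarged probability space there are a $\sigma$-field $\mathcal F$, $\mathcal F$-measurable variables $z^\circ,a_n,f_n,\sigma_n$, and points $\xi_{(1)}\le\dots\le\xi_{(n)}$ with the following properties. Write*
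$$Z(x)=-a_n+\#\{j:-w^2<\xi_{(j)}\le x\}-\sigma_n(x+w^2).$$

*(i) In probability, $f_n\to f^*$, $\sigma_n\to\rho f^*$ and $a_n/w^2\to(1-\rho)f^*$.*

*(ii) Given $\mathcal F$, the points in $(-w^2,w^2]$ are within total variation distance $o_P(1)$ of a Poisson process of rate $f_n$.*

*(iii) Uniformly in $m$, we have $n(z^\circ-X_{m+1})=\xi_{(m+1)}+o_P(1)$. Uniformly over $m$ with $\xi_{(m+1)}\in(-w^2,w^2]$,*
$$m-\psi(S_m)=Z(\xi_{(m+1)}-)+o_P(1).$$

**Lemma 3.** *Let $\Pi$ be a unit-rate Poisson process, and let $Z(x)=-a+\Pi(x)-\rho'x$ for $x\ge0$. Call a jump time $x$ an upcrossing if $Z(x-)\in(-1,0)$. Let $a\to\infty$ and $\rho'\to\rho$.*

*(i) The number of upcrossings converges in distribution to the law (7).*

*(ii) The first upcrossing occurs at time $(1+o_P(1))a/(1-\rho)$, and the last occurs $O_P(1)$ later.*

*(iii) If $e\to0$, then w.h.p. no jump has $Z(x-)$ within $e$ of $\{-1,0\}$.*

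**Proof of Theorem 1.** Condition on $\mathcal F$ and couple the points in the window with a Poisson process, continued to the right of the window. Rescale time by $f_n$ and apply Lemma 3 with $\rho'=\sigma_n/f_n$. W.h.p. there is at least one upcrossing, and all upcrossings occur at $x=o_P(w^2)$.

By Proposition 2(iii) and Lemma 3(iii), w.h.p. the active indices in the window are exactly those of the upcrossings, and all are strictly active. Proposition 1 then excludes active indices outside the window. Lemmas 1 and 3(i) give (a).

At any two upcrossings, the values of $Z(x-)$ differ by less than one. By Lemma 3(ii), the active indices therefore span a range of length $O_P(1)$. Since $nq(\pi(S_m))$ is within one of $m$, their prices differ by $O_P(1/n)$.

Let $p\le p'$ be the extreme local maximizers, which are interior w.h.p. Between them, the derivative of $G_n$ on each piece is $R_n'-S_m/n$. As $S_m$ is monotone in $m$, both terms lie in $[R_n'(p'),R_n'(p)]$. The derivative is thus $O_P(1/n)$ on an interval of length $O_P(1/n)$, which gives (b). $\square$

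### 4.2. Proof of the Exact Worst Case

**Proof of Theorem 2.** Fix $t$. Let $V_i$ be a random walk with nonnegative steps $g(t)-g(U)$, where $U$ is uniform on $(t,1)$. Given $B_t=m$, the variable $\Phi_t$ has the law of $-ng(t)+V_{n-1-m}$.

On every path, the map $m\mapsto k(-ng(t)+V_{n-1-m})$ is nonincreasing, so it has at most one fixed point. Therefore $\sum_m\mathbb P\{k(\Phi_t)=m\mid B_t=m\}\le1$, and
$$
\mathbb P\{k(\Phi_t)=B_t\}\le\max_m\mathbb P\{B_t=m\}=\mathbb P\{B_t=\lfloor nt\rfloor\}.
$$
The function $t\mapsto n\mathbb P\{B_t=m\}$ is the density of $U_{(m+1)}$. So (5) gives
$$
\begin{aligned}
\mathbb E N_n&\le\sum_{m=0}^{n-1}\mathbb P\Big\{\frac mn<U_{(m+1)}<\frac{m+1}n\Big\}\\
&=\sum_{m=1}^{n}\mathbb P\{\mathrm{Bin}(n,\tfrac mn)\ge m\}-\sum_{m=0}^{n-1}\mathbb P\{\mathrm{Bin}(n,\tfrac mn)\ge m+1\}=Q(n).
\end{aligned}\tag{8}
$$

For sharpness, take $h=1$, $b=p^l=1/(2n)$ and $p^h=n$. Then $1/n,\dots,(n-1)/n$ are interior to $q(\mathcal P)$. Use the flat instance with $g(u)=e^{-\Lambda u}-\mu_\Lambda$, where $\mu_\Lambda=\int_0^1e^{-\Lambda u}du$. In this instance,
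$$
\ell(t)=\mu_\Lambda-\varphi(t),\qquad \varphi(t)=\int_0^1\min\{e^{-\Lambda u},e^{-\Lambda t}\}\,du\in[te^{-\Lambda t},e^{-\Lambda t}].
$$
Similarly, $S_m/n-\bar\epsilon=\mu_\Lambda-\theta e^{-\Lambda U_{(m+1)}}$ for some $\theta\in[1/n,1]$. By (6), the index $m$ is strictly active if
$$
\varphi\big(\tfrac{m+1}n\big)<\theta e^{-\Lambda U_{(m+1)}}<\varphi\big(\tfrac mn\big).
$$
The left inequality is not needed for $m=n-1$, and the right one is not needed for $m=0$.

If $m/n<U_{(m+1)}<(m+1)/n$, the required inequalities hold for all large $\Lambda$. Fatou's lemma, the equalities in (8), and Lemma 2 complete the proof. $\square$

### 4.3. Key Ideas in Proving the Three-Quarters Law

In (Cost-SAA), $\Phi_t$ increases with $B_t$, so the map in the preceding proof can have many fixed points. The following estimate replaces the monotonicity argument.

**Lemma 4.** *Let $k:\mathbb R\to\mathbb Z$ be nondecreasing. Let $V_m$ be a sum of $m$ i.i.d. copies of $Y\ge0$. Suppose that $\mathbb P\{Y\ge y\}\ge\gamma$ and $\mathbb P\{Y\le3y/4\}\ge\gamma$ for some $y,\gamma>0$. If $(\omega_m)$ is nonnegative, unimodal, and supported on finitely many integers $m\ge m_0\ge1$, then*
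$$
\sum_m\omega_m\,\mathbb P\{k(V_m)=m\}\le\max_m\omega_m+\frac{K}{\sqrt{\gamma m_0}}\sum_m\omega_m .
$$

We apply the lemma separately at each dyadic distance below a reference quantile. In the central range of quantiles, a scale containing $M_j$ of the thresholds (4) contributes at most $K\min\{\sqrt{M_j},M_jn^{-1/4}\}$, apart from terms that total $O(\sqrt n)$. Since $\sum_jM_j\le Kn$, the bound is largest for $\sqrt n$ scales with $\sqrt n$ thresholds each.

**Proposition 3.** *The upper bound in Theorem 3 holds.*

For the lower bound, we place an atom at the top of the distribution. At each of $J$ scales, we arrange that one extra observation at the atom raises both $B_t$ and $\psi(\Phi_t)$ by about one. Their difference then fluctuates on the scale $\sqrt{n/J}$ instead of $\sqrt n$.

**Proposition 4.** *Let $n$ exceed an absolute constant, and consider (Cost-SAA).*

*(i) For each integer $1\le J\le\sqrt n/320$, some flat instance with curvature ratio at most $10J2^J$ has at least $c\sqrt{nJ}$ strictly active indices in expectation.*

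*(ii) Some flat instance with decreasing linear $\lambda$ and strictly positive demand has at least $c\sqrt n$ strictly active indices in expectation.*

**Proof of Theorem 3.** Only the lower bound remains. Since $N_n\ge1$, we may take $n$ large. For $\kappa<20$, use Proposition 4(ii). Otherwise use Proposition 4(i), with the largest admissible $J$ such that $10J2^J\le\kappa$. This $J$ is of order $\min\{\sqrt n,\log\kappa\}$.

Now apply Lemma 2. The perturbation adds a positive constant to $-R''$, so it does not increase the curvature ratio. In case (ii) no constant needs to be added to $R$, and demand stays linear. $\square$

## 5. Discussions

**Local search.** Under the assumptions of Theorem 1, every local maximizer is within $O_P(1/n)$ of the global one. This is much smaller than the usual $n^{-1/2}$ sampling error. The active indices are the fixed points of the nondecreasing map $m\mapsto\lfloor\psi(S_m)\rfloor$, so one of them can be found by bisection. Widely separated maxima, like those in the five-point example of Chen et al. (2021), have vanishing probability.

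**Scope.** Theorem 1 gives convergence in distribution, and we do not claim convergence of moments or a new regret bound. Theorems 2 and 3 concern uncensored samples. The instances that approach $Q(n)$ or attain order $n^{3/4}$ depend on $n$. We leave open the worst case for (Opt-SAA) and the multiplicative demand model.

## APPENDIX

## A: Technical Proofs for Theorem 1

**A common form for the data.** We write $\eta_j=\tilde\epsilon_j-c_i$ for $j$ in group $i$, which has size $n_i$. For (Full-SAA) and (Cost-SAA) there is one group, with $\tilde\epsilon_j=\epsilon_j$ and $c_1=0$.

For (Opt-SAA), the groups are the two halves. The variable $\tilde\epsilon_j$ is sales minus mean demand, and $c_i$ is its average over group $i$. The least-squares line passes through both group means, so
$$
\hat\beta=\frac{\lambda(\hat p)-\lambda(\hat p+\delta)+c_1-c_2}{\delta},\qquad R_n'(p)=\lambda(\hat p)+c_1-\hat\beta(2p-\hat p).\tag{9}
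$$

In this case we condition on the history before the $n$ periods and on $\epsilon_{n/2}$. It suffices to prove the theorem for every sequence of conditioning values with $\hat p\to p^*$.

The inventory level reaches $y^h$ after a bounded number of stockouts. So only boundedly many observations are censored. Moreover, all inventory levels, including the one carried into the second half, lie in a deterministic set of bounded size. Call the censored indices and the index $n/2$ *exceptional*. Replace $\epsilon_{n/2}$, but not $\tilde\epsilon_{n/2}$, by an independent dummy variable.

We are then in the following situation:

- The $\epsilon_j$ are i.i.d., and $\tilde\epsilon_j=\epsilon_j$ except at $K$ or fewer exceptional indices.
- The exceptional values lie in a deterministic set $\Theta=\Theta_n$ with $|\Theta|\le K$.
- The exceptional indices and values are determined by the positions of the $\epsilon_j$ relative to the points of $\Theta$.

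For the other two functions, take $\Theta=\emptyset$.

**Basic estimates.** We have $c_i=O_P(n^{-1/2})$. By (9) and the definitions, $R_n-R$ is a polynomial of degree at most two with $o_P(1)$ coefficients. In particular, $R_n$ is uniformly strongly concave w.h.p.

Put $B(z)=\#\{j:\eta_j>z\}$ and $\Psi(z)=\psi(\Phi(z))$. The Dvoretzky–Kiefer–Wolfowitz inequality and integration over a bounded range give
$$
\sup_z\big|B(z)/n-1+F(z)\big|+\sup_z\big|\Phi(z)/n-\mathbb E(\epsilon-z)^+\big|=O_P(n^{-1/2}).\tag{10}
$$
Next apply Bernstein's inequality to each interval whose endpoints are quantiles of order $j/n$, and take a union bound. W.h.p., for each group and every interval $I$,
$$
\big|\#\{j\text{ in group }i:\tilde\epsilon_j\in I\}-n_iF(I)\big|\le K\big(\sqrt{nF(I)\log n}+\log n\big).\tag{11}
$$

Finally, $R'(p^*)=\mathbb E(\epsilon-z^*)^+$. Hence, uniformly on any interval shrinking to $z^*$, the price $p=\pi(\Phi(z))$ tends to $p^*$ and solves $R_n'(p)=\Phi(z)/n$ w.h.p. On such an interval $\Psi$ is Lipschitz, and almost everywhere
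$$
-\Psi'(z)=\frac{B(z)\,q(p)^2}{h\,|R_n''(p)|}=(\rho f^*+o_P(1))\,n.\tag{12}
$$

**Proof of Proposition 1.** Let $m$ be active, $z=X_{m+1}$ and $p=\pi(S_m)$. Since $B(z)\le m<B(z-)$, estimate (10) gives
$$
q(p)=1-F(z)+O_P(n^{-1/2}).\tag{13}
$$
So $z=g(q(p))+o_P(1)$ and $R_n'(p)-S_m/n=G'(p)+o_P(1)$, uniformly over active $m$.

The quantity $R_n'(p)-S_m/n$ is zero if $p$ is interior, nonpositive if $p=p^l$, and nonnegative if $p=p^h$. On the other hand, $G'$ is positive to the left of $p^*$ and negative to the right. Thus $p\to p^*$ and $z\to z^*$, uniformly in probability.

Suppose that $m<m'$ are active and $X_{m+1}-X_{m'+1}=x/n$ with $x\ge w$. By (11), $m'-m=(f^*+o_P(1))x$. By (12), $\psi(S_{m'})-\psi(S_m)=(\rho f^*+o_P(1))x$. Both error terms are uniform. Activity requires these two quantities to differ by less than one, which is impossible w.h.p. because $\rho<1$. $\square$

**Proof of Proposition 2.**

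*Step 1: A second sample.* Cut the line into cells, using the points of $\Theta$ and a grid of mesh $w^3/n$ with an independent uniform offset. Independently for each $j$, draw $\epsilon_j^\circ$ from $F$ conditioned on the cell of $\epsilon_j$.

Given the offset, the pairs $(\epsilon_j,\epsilon_j^\circ)$ are i.i.d., and each pair is exchangeable. The second sample is i.i.d. with law $F$ and is independent of the offset. The two samples have the same exceptional indices and values.

We mark quantities computed from the second sample by $\circ$. Let $z^\circ$ and $p^\circ$ be the order statistic and the price of its smallest active index. Put $\theta_i=z^\circ+c_i^\circ$.

*Step 2: The points $\theta_i$ are well inside their cells.* Since the offset is independent of $\theta_i$, the probability that $\theta_i$ is within $w^{5/2}/n$ of the grid is $O(w^{-1/2})$.

We claim also that w.h.p. no point of $\Theta$ is within $w^3/n$ of $\theta_i$. This concerns only (Opt-SAA). Fix a sequence of points $\theta\in\Theta_n$. By Proposition 1 and a subsequence argument, we may assume $\theta\to z^*$. Define the deterministic price $p_\theta\to p^*$ by $q(p_\theta)=1-F(\theta)$.

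On the event $|\theta_i-\theta|\le w^3/n$, (13) gives $p^\circ=p_\theta+O_P(n^{-1/2})$. The first-order condition and (10) then give
$$
(R_n^\circ)'(p_\theta)=\mathbb E(\epsilon-\theta)^++O_P(n^{-1/2}).
$$
We have $2p_\theta-\hat p\to p^*>0$. So by (9), $\sqrt n(c_1^\circ-c_2^\circ)$ lies within $O_P(|\delta|)=o_P(1)$ of a deterministic number on this event. This variable has a nondegenerate normal limit, so the probability of the event tends to zero. A union bound over $\Theta$ proves the claim.

*Step 3: The two curves nearly coincide.* Given the offset, the variables $(\epsilon_j-x)^+-(\epsilon_j^\circ-x)^+$ are independent, centered and bounded by $w^3/n$. By Hoeffding's inequality, their sum over a group exceeds $w^4/\sqrt n$ in absolute value with probability at most $2e^{-w^2/2}$.

This sum is $n$-Lipschitz in $x$, and constant on each side of the support. A union bound over a grid of mesh $n^{-2}$ shows that it is $O_P(w^4/\sqrt n)$ uniformly in $x$. Taking $x$ below the support controls the differences of sample means. Consequently
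$$
c_i-c_i^\circ=O_P(w^4n^{-3/2}),\qquad \Phi(z^\circ)-\Phi^\circ(z^\circ)=o_P(1).
$$
By (9) and $|\delta|\ge n^{-1/3}$, the coefficients of $R_n-R_n^\circ$ are $O_P(w^4n^{-7/6})=o_P(1/n)$. Strong concavity now gives $\pi(\Phi(z^\circ))-p^\circ=o_P(1/n)$, and hence $\Psi(z^\circ)=\Psi^\circ(z^\circ)+o_P(1)$.

In each group, the two samples have equally many points above the cell of $\theta_i$. Applying (11) to both samples inside that cell gives
$$
\#\{j:\tilde\epsilon_j-c_{i(j)}^\circ\ge z^\circ-x/n\}=B^\circ(z^\circ)+f^*x+o_P(w^2)\tag{14}
$$
uniformly for $|x|\le3w^2$, where $i(j)$ is the group of $j$.

Define
$$\sigma_n=\frac{B^\circ(z^\circ)\,q(p^\circ)^2}{nh\,|(R_n^\circ)''(p^\circ)|}=\rho f^*+o_P(1).$$
The exact formula in (12), estimate (14), and the Lipschitz property of $R''$ show that $-\Psi'/n=\sigma_n+O_P(w^2/n)$ within $2w^2/n$ of $z^\circ$. Therefore
$$
\Psi(z^\circ-x/n)=\Psi^\circ(z^\circ)+\sigma_nx+o_P(1)\qquad\text{uniformly for }|x|\le2w^2.\tag{15}
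$$

*Step 4: The local process.* Put $\xi_j=n(\theta_{i(j)}-\tilde\epsilon_j)$, with order statistics $\xi_{(j)}$. Let $\mathcal F$ be generated by the offset, the second sample, and the indicators $\mathbb 1\{\xi_j\le-w^2\}$. Set
$$
a_n=\Psi^\circ(z^\circ)-\sigma_nw^2-\#\{j:\xi_j\le-w^2\}.
$$
Activity and (11) give $\Psi^\circ(z^\circ)=B^\circ(z^\circ)+O_P(\log n)$. So (14) yields $a_n/w^2\to(1-\rho)f^*$ in probability.

Work on the event of Step 2. Let $I_i$ be the part of the cell of $\theta_i$ below $\theta_i+w^2/n$. Its length is between $w^{5/2}/n$ and $w^3/n$, and it contains no exceptional value. The number $k_i$ of group-$i$ points $\tilde\epsilon_j$ in $I_i$ is $\mathcal F$-measurable. By (11), $k_i=(1+o_P(1))n_if^*|I_i|$.

Given $\mathcal F$, these points are independent with law $F$ conditioned on $I_i$. Each has $\xi_j\in(-w^2,w^2]$ with probability $O(w^{-1/2})$, and no other point can fall in this window.

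The total variation distance between $\mathrm{Bin}(k,s)$ and $\mathrm{Poisson}(ks)$ is at most $s$ (Barbour and Hall 1984). So the points in the window form a Poisson process up to an error $O_P(w^{-1/2})$. The density on $I_i$ is constant up to a factor $1+O(w^3/n)$, so making the intensity constant adds an error $O_P(w^5/n)$. Superposing the groups proves (ii), with $f_n=\sum_ik_i/(n|I_i|)\to f^*$. This also completes (i).

Finally, Step 3 gives $n(z^\circ-\eta_j)=\xi_j+o_P(1)$ uniformly in $j$. Sorting preserves this uniform error, which proves the first part of (iii). The points in the window are almost surely distinct, so there
$$Z(\xi_{(m+1)}-)=m-\Psi^\circ(z^\circ)-\sigma_n\xi_{(m+1)}.$$
The second part of (iii) now follows from (15). $\square$

**Proof of Lemma 3.** Put $\mu=1/\rho'$. For $y>0$, the expected number of times that $\Pi(x)-\rho'x$ equals $y$ is
$$
H(y)=\sum_{k>y}\mathbb P\{\Pi(x_k)=k\},\qquad x_k=\mu(k-y).
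$$
With $k_0=y/(1-\rho')$, we have $x_k-k=(\mu-1)(k-k_0)$ and $x_k\le\mu k$. By Stirling's formula, the $k$th term is at most
$$(2\pi k)^{-1/2}\exp\{-(x_k-k)^2/(2\mu k)\}.$$
When $k-k_0=O(\sqrt y)$, it is asymptotic to $(2\pi k_0)^{-1/2}\exp\{-(x_k-k)^2/(2k_0)\}$. Dominated convergence gives
$$
H(y)\to\frac{\rho}{1-\rho}\qquad\text{as }y\to\infty,\ \rho'\to\rho.\tag{16}
$$

Let $\zeta$ be the number of zeros of $Z$. The process starts below zero, rises only by jumps, falls continuously, and tends to $+\infty$. Almost surely no jump starts or ends at zero. Hence there are $\zeta+1$ upcrossings.

For the process started at zero, the expected number of zeros, including the initial one, is
$$
\sum_{k\ge0}\frac{k^k}{k!}(\mu e^{-\mu})^k=\frac1{1-r'},\qquad\text{where }r'e^{-r'}=\mu e^{-\mu},\ r'\in(0,1),
$$
by Lagrange inversion. By the strong Markov property, each zero is therefore followed by another with probability $r'$. It follows that $\mathbb P\{\zeta\ge j+1\}=H(a)(1-r')(r')^j$. Together with (16), this proves (i).

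The first part of (ii) is the law of large numbers. After the first upcrossing, $Z$ is positive and the Poisson process restarts. Fix $\rho''\in(\rho,1)$. Once $\rho'\le\rho''$, the remaining time to the last upcrossing is stochastically at most $\sup\{x:\Pi(x)\le\rho''x\}$, which is finite almost surely.

For (iii), the expected number of jumps with $Z(x-)$ in a bounded set $A$ equals the expected time that $Z$ spends in $A$. This is $\mu\int_AH(a+y)\,dy$, which is $O(|A|)$ by (16). $\square$

## B: Technical Proofs for Theorem 3

**Proof of Lemma 4.** Put $a_m=\mathbb P\{k(V_m)<m\}$. Since $k(V_m)$ is nondecreasing in $m$,
$$
\mathbb P\{k(V_m)=m\}=a_{m+1}-a_m+\mathbb P\{k(V_m)\le m<k(V_{m+1})\}.\tag{17}
$$
Each level set $\{m:\omega_m>s\}$ is an interval, on which the differences $a_{m+1}-a_m$ sum to at most one. Integrating over $s$ gives $\sum_m\omega_m(a_{m+1}-a_m)\le\max_m\omega_m$.

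Let $\mathcal L(X;x)=\sup_v\mathbb P\{v\le X\le v+x\}$. The Kolmogorov–Rogozin inequality (Petrov 1975, Chapter III) states that, for $0<x'\le x$,
$$
\mathcal L(V_m;x)\le K\frac{x}{x'}\big[m(1-\mathcal L(Y;x'))\big]^{-1/2}.
$$
Put $\bar F_Y(x)=\mathbb P\{Y\ge x\}$. For $x\ge y$, an interval of length $x/5$ misses either $[0,3y/4]$ or $[x,\infty)$. Hence
$$\mathcal L(V_m;x)\le K\big[m\min\{\gamma,\bar F_Y(x)\}\big]^{-1/2}.$$

Given the next step $Y$, the last event in (17) confines $V_m$ to an interval of length $Y$. Apply the preceding bound with $x=\max\{Y,y\}$. The probability of that event is at most
$$Km^{-1/2}\big(\gamma^{-1/2}+\mathbb E[\bar F_Y(Y)^{-1/2}]\big).$$
The expectation is at most $2$, because $\mathbb P\{\bar F_Y(Y)\le s\}\le s$. Multiplying by $\omega_m$ and summing proves the lemma. $\square$

**Proof of Proposition 3.** We may assume $n\ge2$. Put $\nu=n-1$ and $P(t)=\mathbb P\{k(\Phi_t)=B_t\}$. Cover $(0,1)$ by the blocks $[\tau,\tau+s]$, where $s=2^{-i}$, $i\ge2$ and $\tau\in\{s,1-2s\}$. With $M=\nu s$, we show that
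$$
\nu\int_\tau^{\tau+s}P(t)\,dt\le K\min\Big\{M^{3/4},\sqrt{M(1+\log\kappa)}\Big\}.\tag{18}
$$
Summing over blocks and using (5) then proves the proposition. The left side of (18) is at most $M$, so we may assume that $M$ exceeds a large constant.

Fix a block and put
$$
t_1=\tau-s/2,\qquad t_2=\tau-s/4,\qquad d(t)=g(t_1)-g(t),\qquad d_0=d(t_2).
$$
We have $t_1\ge s/2$, $1-t_1\ge5s/2$ and $t_1(1-t_1)\le5s/2$. In the block, $t(1-t)\ge s/2$.

*Step 1: Points with $0<d(t)\le4d_0$.* Given $B_t=m$, the variable $\Phi_t$ is a sum of $m$ independent copies of $Y=g(U)-g(t)$, with $U$ uniform on $(0,t)$. We have $Y\ge d(t)$ for $U<t_1$, and $Y\le3d(t)/4$ for $U>t_2$.

Apply Lemma 4 with $y=d(t)$, $\gamma=s/(4t)$, $m_0=\nu t/2$ and $\omega_m=\mathbb P\{B_t=m\}\mathbb 1\{m\ge m_0\}$. Then $\gamma m_0=M/8$ and $\max_m\omega_m\le KM^{-1/2}$. Chebyshev's inequality gives $\mathbb P\{B_t<m_0\}\le4/M$. Hence $P(t)\le KM^{-1/2}$.

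Any bound of order $M^{-1/2}$ on $P(t)$ contributes at most $K\sqrt M$ to (18). We call such terms *negligible*.

*Step 2: Conditioning on the largest observations.* For the remaining $t$, condition on the set of $j<n$ with $U_j<t_1$ and on their values. Write $\mathbb P'$ for the conditional probability, and put $A=B_{t_1}$ and $v=\Phi_{t_1}$.

Outside an event of probability at most $K/M$, we have $|A-\nu t_1|\le M/4$. Assume this from now on. Then
$$
A\ge M/4,\qquad 0.9\nu\le\frac{\nu-A}{1-t_1}\le1.1\nu .
$$
Under $\mathbb P'$, the variable $B'=B_t-A$ is binomial, with mean in $[0.45M,1.65M]$ and success probability at most $3/5$. Its point probabilities are at most $KM^{-1/2}$, and $\mathbb P'\{B'\notin[M/4,2M]\}\le K/M$. Moreover,
$$
\Phi_t=v+Ad(t)+V_{B'},\tag{19}
$$
where the walk $V$ is independent of $B'$. Its steps are $Y=d(t)-d(U)\in[0,d(t)]$, with $U$ uniform on $(t_1,t)$.

If $d(t)=0$, then $\Phi_t=v$. Only one value of $B'$ can then satisfy $k(\Phi_t)=B_t$, so these $t$ are negligible.

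*Step 3: Points with $d(t)>4d_0$.* For $j\in\mathbb Z$, let $T_j$ be the set of such $t$ in the block with $2^j\le Ad(t)<2^{j+1}$. If nonempty, it is an interval, whose left endpoint we call $\tau_j$. Define
$$
\mathcal M_j=\{m\in[A+M/4,\,A+2M]:\ v+2^j<C_m\le v+18\cdot2^j\},\qquad M_j=|\mathcal M_j|.
$$
Each $\mathcal M_j$ is a set of consecutive integers. Each $m$ belongs to at most five of these sets, so $\sum_jM_j\le10M$.

Let $t\in T_j$ and $B'\in[M/4,2M]$. Since $B'\le8A$, (19) gives $2^j\le\Phi_t-v\le18\cdot2^j$. So $k(\Phi_t)=B_t$ implies that $B_t\in\mathcal M_j$ or $B_t=k(v+2^j)$. The second possibility is negligible.

For $U\in(t_1,t_2)$ we have $Y\ge3d(t)/4$. For $U\in(\tau_j,t)$ we have $Y\le d(t)/2$. Apply Lemma 4 to the function $x\mapsto k(v+Ad(t)+x)-A$, with
$$
y=\tfrac34d(t),\qquad\gamma=\frac{t-\tau_j}{6s},\qquad m_0=\frac M4,\qquad\omega_m=\mathbb P'\{B'=m\}\mathbb 1\{A+m\in\mathcal M_j\}.
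$$
For $t>\tau_j$ this yields
$$
\mathbb P'\{k(\Phi_t)=B_t\}\le\frac K{\sqrt M}+\frac{K\,\mathbb P'\{B_t\in\mathcal M_j\}}{\sqrt{\nu(t-\tau_j)}}.\tag{20}
$$

Suppose $M_j>0$. In the block, $\mathbb P'\{B_t\in\mathcal M_j\}\le\vartheta_j:=\min\{1,KM_j/\sqrt M\}$. The beta integral also gives
$$
\nu\int_{t_1}^1\mathbb P'\{B_t\in\mathcal M_j\}\,dt\le\frac{\nu(1-t_1)M_j}{\nu-A+1}\le2M_j .
$$
Use the first bound where $\nu(t-\tau_j)\le M_j/\vartheta_j$, and the second elsewhere. The last term of (20), integrated over $T_j$ against $\nu\,dt$, is then at most
$$
K\sqrt{\vartheta_jM_j}\le K\min\big\{\sqrt{M_j},\,M_jM^{-1/4}\big\}.\tag{21}
$$
Summing the second bound over $j$ gives $KM^{3/4}$.

*Step 4: Bounded curvature ratio.* It remains to show that $\sum_j\sqrt{M_j}\le K\sqrt{M(1+\log\kappa)}$ for finite $\kappa$.

All relevant $m$ lie in $[A,9A]$. By (4), consecutive finite thresholds in this range differ by between $\Delta$ and $90\kappa\Delta$, where $\Delta=\mu_0hn^2/(90A^2)$. So the thresholds counted by the $M_j$ span at most $180\kappa M\Delta$. We distinguish three ranges of $j$.

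- If $2^j\le\Delta$, only thresholds in $(v,v+18\Delta]$ are counted. These $j$ contribute at most $K$ in total.
- If $\Delta<2^j\le M\Delta$, then $M_j\le18\cdot2^j/\Delta$. These $j$ contribute a geometric sum, which is at most $K\sqrt M$.
- If $M\Delta<2^j<2^{j'}$ and $M_j,M_{j'}>0$, then $2^{j'}\le18\cdot2^j+180\kappa M\Delta\le198\kappa2^j$. So at most $K(1+\log\kappa)$ values of $j$ in this range contribute. By the Cauchy–Schwarz inequality, their total is at most $K\sqrt{M(1+\log\kappa)}$.

All bounds are uniform in the conditioning, and (18) follows. $\square$

**Proof of Proposition 4.** Take $h=b=1$ and $\mathcal P=[2,3]$, so that $q(\mathcal P)=[1/5,1/4]$. We specify a continuous nondecreasing function $D$, and set $g=\int_0^1D(u)\,du-D$. Then $\ell'(u)=uD'(u)$ and $-R''=q^3D'(q)$. By §3.2 and (6), the expected number of strictly active indices is at least
$$
n\int_0^1\mathbb P\Big\{\tfrac15\le\tfrac{B_t}n<\tfrac{B_t+1}n\le\tfrac14,\ \ n\ell\big(\tfrac{B_t}n\big)<\Phi_t<n\ell\big(\tfrac{B_t+1}n\big)\Big\}\,dt.\tag{22}
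$$

We use the following consequence of the local limit theorem for bounded densities (Petrov 1975, Chapter VII).

(LLT) For each $K_0$ there is $c>0$ such that, for all large $H$, a sum of $H$ independent uniform variables on $[0,1]$ has density at least $c/\sqrt H$ within $K_0\sqrt H$ of its mean.

*(i) Construction.* Put $s=1/(40J)$ and $t_j=1/5+(2j-1)s$ for $1\le j\le J$. Let $D=0$ on $[0,1/5]$, and let $D$ be constant on $[1/4,1]$. On the $j$th *shelf* $[t_j,t_j+s]$, set $D(u)=2^ju/t_j$. On the $j$th *ramp* $[t_j-s,t_j]$, interpolate linearly.

With $a=2^j$, we have
$$
a\le\ell'(u)=D(u)\le(1+5s)a\le\tfrac98a\qquad\text{on the }j\text{th shelf}.\tag{23}
$$
The $j$th ramp rises by an amount in $[7a/16,a]$. On $[1/5,1/4]$ we have $8\le D'\le40J2^J$. So the curvature ratio is at most $(5/4)^3\cdot5J2^J\le10J2^J$.

*Cancellation.* Fix $t$ in the middle half of the $j$th shelf, and put $\nu=n-1$. Consider
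$$
W=\Phi_t-aB_t=\sum_{i<n}\mathbb 1\{U_i<t\}\big(D(t)-a-D(U_i)\big).
$$
We have $|D(t)-a|\le5sa$ and
$$\int_0^tD(u)^2\,du\le\sum_{i\le j}2s\,(9/8)^24^i\le Ksa^2.$$
Hence $\operatorname{Var}W\le Knsa^2$. Also $\mathbb EW=\nu(\ell(t)-at)$ and $0\le\ell(t)\le a$.

Suppose $|B_t-\nu t|\le\sqrt n$. Since $ns\ge8\sqrt n$, both $B_t/n$ and $(B_t+1)/n$ lie in the shelf. By (23), the target interval for $\Phi_t$ in (22) has length at least $a$, and
$$
\big|n\ell(B_t/n)-aB_t-\mathbb EW\big|\le a+5sa(\sqrt n+1)\le Ka\sqrt{ns}.\tag{24}
$$

*Smoothing.* Let $\mathcal H$ record which $U_i$ lie in the $j$th ramp, together with the values of all the others. Let $H$ be the number in the ramp. Then $B_t$ is $\mathcal H$-measurable, and $\operatorname{Var}\mathbb E[W\mid\mathcal H]\le\operatorname{Var}W$. By Chebyshev's inequality and (24), the following hold together with probability at least $1/2$:
$$
|B_t-\nu t|\le\sqrt n,\qquad\frac{ns}2\le H\le2ns,\qquad\big|\mathbb E[\Phi_t\mid\mathcal H]-n\ell(B_t/n)\big|\le Ka\sqrt{ns}.
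$$

Given $\mathcal H$, the variable $\Phi_t-\mathbb E[\Phi_t\mid\mathcal H]$ is a centered sum of $H$ independent uniform variables, multiplied by the rise of the ramp. By (LLT), on the event above, $\Phi_t$ falls in the target interval with conditional probability at least $c/\sqrt{ns}$.

The middle halves of the shelves have total length $1/80$. So (22) is at least $cn/\sqrt{ns}\ge c\sqrt{nJ}$.

*(ii)* Let $D(u)=5u$ on $[0,1/5]$, let $D'(u)=u^{-3}$ on $[1/5,1/4]$, and let $D$ be constant afterwards. Then $\ell(t)=5.1-1/t$ on $[1/5,1/4]$, so $R'(p)=3.1-p$. Take $\lambda(p)=3.1-p/2$, which is at least $1.6$ on $\mathcal P$. The smallest error is $g(1)=-\ell(1)=-1.1$, so demand is positive.

Fix $t$ in the middle half of $[1/5,1/4]$. Define $\mathcal H$ and $H$ as above, using $[0,1/5]$ as the ramp. By Chebyshev's inequality, with probability at least $1/2$ we have $|B_t-\nu t|\le\sqrt n$ and $H\ge n/10$, and both $\mathbb E[\Phi_t\mid\mathcal H]$ and $n\ell(B_t/n)$ are within $K\sqrt n$ of $n\ell(t)$.

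On this event the target interval has length at least $16$. By (LLT), the integrand in (22) is at least $c/\sqrt n$ for these $t$. So (22) is at least $c\sqrt n$. $\square$
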